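# Cost of injective approximation for weakly univalent vector equations: sharp planar rates and noncomputable Newton paths

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential injective algorithm solves a weakly univalent equation through injective approximations. We ask how long the Newton paths of the best approximation of accuracy ε must be, for 2-Lipschitz maps of ℝⁿ within distance 2 of the identity. For n = 2, the worst case is of exact order 1/ε. For n = 3, it has a computable upper bound. For n ≥ 6, it is finite but eventually exceeds every computable function of 1/ε, even for natural residuals of uniquely solvable box-constrained variational inequalities. We also prove that weak univalence of rational piecewise affine maps at bounded distance from the identity is decidable for n ≤ 4 and undecidable for n ≥ 6. By a recent preprint on balanced group presentations, undecidability and the absence of a computable bound extend to n = 5. The path length for n = 4 is left open.

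## 1 Injective approximation of weakly univalent equation

We study the vector equation

$$H(w)=0, \tag{1.1}$$

where $H:\mathbb R^n\to\mathbb R^n$ is *weakly univalent*, that is, a limit of continuous injective maps, uniformly on bounded sets [3, 5]. The sequential injective algorithm of Hayashi [6] chooses such maps $\tilde H_k\to H$ and solves $\tilde H_k(w)=0$ inexactly. Its convergence theorem needs only that $H$ be weakly univalent with a nonempty bounded zero set (Assumption A of [6]) and that the subproblems be feasible. For complementarity problems with a Cartesian $P_0$ function, the maps $\tilde H_k$ are explicit, and the subproblems are solved by a damped Newton method.

For general $H$, the choice of $\tilde H_k$ is left to the user. This raises two questions. *How tractable can the subproblems be made by the best choice? Can one even check that a choice exists?* Section 2 gives upper bounds, Section 3 treats the second question, and Section 4 contains the main lower bound.

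The work on weak univalence in [3, 5, 6] is qualitative, and we know of no earlier treatment of these questions. The closest results are geometric. Nabutovsky [15] derived noncomputable lower bounds for isotopies of hyperspheres from Novikov's theorem on sphere recognition, and Matoušek, Tancer and Wagner [12] obtained such bounds for embeddings of complexes. We borrow their principle that a computable bound would yield a recognition algorithm. Our task is to place the topology inside one component of a natural residual, and to extract an algorithm from path lengths alone.

### 1.1 Regularizations and Newton paths

Throughout, $\|\cdot\|$ is the maximum norm, lengths are measured in it, and $B(q,r)$ is its closed ball. "PL" means continuous and piecewise affine with finitely many pieces, and "rational" means given by rational data. We normalize $H$ by

$$\|H(w)-H(w')\|\le2\|w-w'\|,\qquad \|H(w)-w\|\le2\qquad(w,w'\in\mathbb R^n). \tag{1.2}$$

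Let $\mathcal H_n$ be the set of weakly univalent maps satisfying (1.2). By Brouwer's theorem, they all satisfy Assumption A. Put $\Omega:=[-4,4]^n$.

**Definition 1.1** *Let $0<\varepsilon\le1$. An ε-regularization of $H\in\mathcal H_n$ is a continuous, locally injective map $\tilde H:\Omega\to\mathbb R^n$ with $\|\tilde H-H\|\le\varepsilon$ on $\Omega$.*

This includes both injective approximations and the approximations with nonsingular Jacobians in [6, Cor. 1.1]. All our upper bounds are attained by injective maps.

Since $\|\tilde H\|\ge1$ on $\partial\Omega$, the set $W:=\{w\in\Omega:\|\tilde H(w)\|<1\}$ is open. By invariance of domain, $\tilde H:W\to(-1,1)^n$ is a proper local homeomorphism, hence a covering. Each $w\in W$ therefore has a unique *Newton path* $\gamma_w:[0,1]\to W$ with

$$\gamma_w(0)=w,\qquad \tilde H(\gamma_w(t))=(1-t)\tilde H(w),$$

and $\gamma_w(t)$ is jointly continuous. When $\tilde H$ has a continuous nonsingular Jacobian, this path follows the Newton direction. We define

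$$L_n(\varepsilon):=\sup_{H\in\mathcal H_n}\ \inf_{\tilde H}\ \sup_{w\in W}\ \operatorname{length}(\gamma_w),$$

where $\tilde H$ ranges over all ε-regularizations of $H$.

### 1.2 Fibers of weakly univalent maps

A compact set in $\mathbb R^n$ is *cellular* if it is the intersection of a sequence of topological closed $n$-balls, each in the interior of the preceding one. A nonempty compact set is *cell-like* if it contracts to a point in each of its neighborhoods. Cellular sets and compact contractible polyhedra are cell-like. A cellular polyhedron is a retract of a ball, so it is contractible. The first lemma is standard.

**Lemma 1.1** *Let $H$ be weakly univalent with $H-\mathrm{id}$ bounded, and let $B=B(q,r)$ with $r>0$. Suppose that $A$ is compact, $H(A)\subset\operatorname{int}B$, and $O\supset H^{-1}(B)$ is open. Then some topological closed $n$-ball $D$ satisfies $A\subset\operatorname{int}D$ and $D\subset O$. In particular, every fiber of $H$ is cellular.*

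**Proof.** Since $H$ is proper, there is $\eta>0$ with $H^{-1}(B(q,r+\eta))\subset O$ and $H(A)\subset B(q,r-2\eta)$. Take an injective $\tilde H$ within $\eta$ of $H$ on a large cube containing $A$. If the cube is large enough, its image contains $B$ by Brouwer's theorem. Then $D:=\tilde H^{-1}(B)$ has the required properties. ■

The converse is the cell-like approximation theorem of Youngs, Armentrout, Siebenmann and Quinn.

**Lemma 1.2** [17, 20] *If $H$ is continuous, $H-\mathrm{id}$ is bounded, and all fibers of $H$ are cell-like, then $H$ is a locally uniform limit of homeomorphisms of $\mathbb R^n$.*

To obtain this form, apply the theorem to the extension $S^n\to S^n$ of $H$, and compose the approximations with small rotations so that they fix $\infty$.

We write $\Pi$ for the projection onto $[-1,1]$, applied componentwise to vectors, and put $c(t):=t-\Pi(t)$.

## 2 Computable bounds on Newton paths

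### 2.1 Cartesian $P_0$ problems

For comparison, we first record an elementary estimate. Let $X=X_1\times\dots\times X_r$ be a product of nonempty closed convex sets, with Euclidean projection $P_X$. Let $F$ be a Cartesian $P_0$ function for these blocks: whenever $w\ne w'$, some $i$ satisfies $w^i\ne w'^i$ and $\langle w^i-w'^i,F^i(w)-F^i(w')\rangle\ge0$. Put

$$F_\varepsilon:=F+\varepsilon\,\mathrm{id},\qquad H_\varepsilon(w):=w-P_X(w-F_\varepsilon(w)).$$

**Proposition 2.1** *If $F$ is Λ-Lipschitz in the Euclidean norm $|\cdot|$, then*

$$|w-w'|\le C(r,\Lambda)\,\varepsilon^{-r}|H_\varepsilon(w)-H_\varepsilon(w')|\qquad(0<\varepsilon\le1).$$

**Proof.** Let $q=H_\varepsilon(w)$, $q'=H_\varepsilon(w')$ and $z=(w-q)-(w'-q')$. The vector $q-F_\varepsilon(w)$ is normal to $X$ at $w-q$, and likewise for $w'$. Monotonicity of normal cones and $|w-z-w'|=|q-q'|$ give

$$\langle z^i,F^i_\varepsilon(w)-F^i_\varepsilon(w-z)\rangle\le d\,|z^i|\quad\text{for all }i,\qquad d:=(\Lambda+2)|q-q'|.$$

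If $z\neq0$, the $P_0$ property yields a block with $0<|z^i|\le d/\varepsilon$. After this block is set to zero, the inequalities hold with $d(1+(\Lambda+1)/\varepsilon)$ in place of $d$. At most $r$ repetitions bound all blocks. Finally, $|w-w'|\le|z|+|q-q'|$. ■

Thus Tikhonov regularization gives Newton paths of length $O(\varepsilon^{-r})$ from starting points with bounded residual.

### 2.2 Sharp rates in the plane

We construct an approximate inverse on a grid and then extend it to the cells, a scheme used for bi-Lipschitz maps in [2]. The extension uses Kovalev's theorem.

**Lemma 2.1** [10] *Every λ-Lipschitz embedding of the unit circle in $\mathbb R^2$ extends to a $C\lambda$-Lipschitz homeomorphism of $\mathbb R^2$, where $C$ is an absolute constant.*

**Theorem 2.1** *Every $H\in\mathcal H_2$ has an injective ε-regularization whose Newton paths have length $O(\varepsilon^{-1})$ and whose inverse is $O(\varepsilon^{-2})$-Lipschitz, with absolute constants. As $\varepsilon\to0$, both orders are optimal, even for $P_0$ functions. In particular, $L_2(\varepsilon)=\Theta(\varepsilon^{-1})$.*

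**Proof.** Put $\eta=\varepsilon/3$ and $\rho=\eta/10$. Tile the target plane by the bricks

$$[j\eta,(j+1)\eta]\times[k\eta,(k+2)\eta],\qquad j+k\text{ even}.$$

Their boundaries form a trivalent graph $\mathcal G$ with edges of length $\eta$. We first embed $\mathcal G$ in the square lattice of mesh $\rho$ in the domain.

For a compact connected set $S$, let $G(S)$ be the union of the boundaries of all closed lattice squares meeting $H^{-1}(S)$. The map $H$ is a proper surjection with connected fibers, so $H^{-1}(S)$ and $G(S)$ are connected. Also, $H(G(S))$ lies within $2\rho$ of $S$.

For a vertex $v$ of $\mathcal G$, put $T_v:=G(B(v,2\rho))$. These graphs are pairwise disjoint. For an edge $e=uv$, the graph $G(e)$ meets $T_u$ and $T_v$ and none of the others. Choose a shortest lattice path $P_e\subset G(e)$ from $T_u$ to $T_v$.

Disjoint edges give disjoint paths. If distinct edges $e,e'$ share $v$, then any common point of $P_e$ and $P_{e'}$ is mapped into $B(v,2\rho)$. It therefore belongs to $T_v$ and is an endpoint of both paths. In a spanning tree of $T_v$, join the three endpoints to their median. The three connecting paths meet only at the median.

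Parametrizing the prolonged paths at constant speed, we obtain a continuous injection $g:\mathcal G\to\mathbb R^2$ such that $H(g(e))$ lies within $4\rho$ of $e$. By (1.2), $g(e)$ lies within distance 3 of $e$. For each brick $R$, the curve $g(\partial R)$ is thus a simple lattice cycle in a square of bounded size. Its length $\ell_R$ is $O(1/\rho)$.

The restriction of $g$ to $\partial R$ is $O(\ell_R/\eta)$-Lipschitz. Since all bricks are similar, Lemma 2.1 extends it to an $O(\ell_R/\eta)$-Lipschitz homeomorphism from $R$ onto the closed Jordan domain $D_R$ bounded by $g(\partial R)$.

The set $g(\mathcal G\setminus\partial R)$ is connected, unbounded and disjoint from $\partial D_R$, so it misses $D_R$. Hence the interiors of the $D_R$ are distinct components of $\mathbb R^2\setminus g(\mathcal G)$. The extended map $g:\mathbb R^2\to\mathbb R^2$ is therefore injective and $O(\varepsilon^{-2})$-Lipschitz.

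Continuous injections of the plane are open, so their coordinates attain their extrema over $D_R$ on $\partial D_R$. This property passes to the limit $H$. Hence $H(D_R)$ lies within $4\rho$ of $R$, and

$$\|H(g(q))-q\|\le2\eta+4\rho\le\varepsilon .$$

In particular, $g-\mathrm{id}$ is bounded, so $g$ is onto, and $\tilde H:=g^{-1}$ is an ε-regularization.

A Newton path is the image under $g$ of a segment in $[-1,1]^2$. Its length is $O(\sum\ell_R)$, where the sum runs over the bricks meeting that square. The corresponding cycles lie in a fixed bounded set and together use each lattice edge at most twice. The sum is therefore $O(1/\rho)$.

For the lower bounds, let $\varepsilon\le1/64$, $k=\lfloor1/(64\varepsilon)\rfloor$, $\delta=1/(4k)$ and $\sigma(t)=\frac12\sin(\pi k\,\Pi(t))$. Define

$$H(w):=\bigl(c(w_1)-\delta,\ \ c(w_2)+\delta\Pi(w_2)-\delta\sigma(w_1)\bigr).$$

This map satisfies (1.2). It is a $P_0$ function: use the first index if $w_1\ne w_1'$, and the second otherwise. Thus $H\in\mathcal H_2$.

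For any ε-regularization, consider the Newton path from $(-1,0)$. Along it we have $|H_2|\le2\varepsilon\le\delta/8$, which forces $|w_2-\sigma(w_1)|\le1/8$. At its end, $|H_1|\le\varepsilon<\delta$, so $w_1>1$. The path must follow all $2k$ alternating extrema of $\sigma$, and its length is at least $3k/4$. Its image is a segment of length at most $1/(2k)$. Hence an inverse of $\tilde H$ has Lipschitz constant at least $3k^2/2$. ■

### 2.3 Dimension three

**Theorem 2.2** *There is a computable function $f$ with $L_3(1/m)\le f(m)$ for all positive integers $m$.*

**Proof.** Let $\mathcal L$ be the set of all maps of $\mathbb R^3$ satisfying (1.2). It is compact under locally uniform convergence. Given $m$, we cover $\mathcal L$ by two enumerable families of open sets.

For each rational PL embedding $E:\Omega\to\mathbb R^3$, take the set of $H$ with $\max_\Omega\|H-E\|<1/m$. Embeddings of 3-manifolds in $\mathbb R^3$ can be approximated by PL embeddings [13], so these sets cover $\mathcal H_3$.

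Next, consider a rational cube $B=B(q,r)$ and compact rational polyhedra $A\subset A'$ whose inclusion is nontrivial on reduced integral homology or on a fundamental group. Take the set of $H\in\mathcal L$ with

$$\|H-q\|<r\ \text{ on }A,\qquad \|H-q\|>r\ \text{ on }B(q,r+2)\setminus\operatorname{int}A'. \tag{2.1}$$

By (1.2), this says that $H(A)\subset\operatorname{int}B$ and $H^{-1}(B)\subset\operatorname{int}A'$. Such data can be enumerated. Indeed, homology is computable, and a nontrivial loop in $A'$ is detected in a finite quotient, because fundamental groups of compact 3-manifolds are residually finite ([7] and geometrization).

By Lemma 1.1, the sets (2.1) miss $\mathcal H_3$. Conversely, suppose that $H$ belongs to none of them. Given a compact rational polyhedral neighborhood $A'$ of a fiber, choose $B$ and then a smaller such neighborhood $A$ satisfying (2.1). The inclusion $A\subset A'$ must be trivial on reduced homology and fundamental groups. A compact subset of Euclidean space with this neighborhood property is cell-like, by the Hurewicz theorem for UV properties [11]. Lemma 1.2 gives $H\in\mathcal H_3$. Thus the two families cover $\mathcal L$.

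It remains to find a finite subcover effectively. Each set has the form $\{\mu>0\}$, where $\mu(H)$ is the least slack in its defining inequalities. The function $\mu$ is 1-Lipschitz for the uniform norm on a known cube, and is computable for rational PL maps. On any cube, we can also compute arbitrarily fine finite nets of $\mathcal L$ consisting of rational PL members of $\mathcal L$. To do so, list all candidate rounded values $h(v)\in B(v,3)$ on a fine finite grid, and use the maps with components

$$\operatorname{median}\Bigl(w_i-2,\ \min_v\{h_i(v)+2\|w-v\|\},\ w_i+2\Bigr).$$

For $k=1,2,\dots$, compute a $1/k$-net on a cube large enough for the first $k$ sets. Stop when every member of the net has slack greater than $1/k$ in one of these sets. They then cover $\mathcal L$. The search stops, since the largest slack in a finite subcover has a positive minimum on $\mathcal L$.

Every $H\in\mathcal H_3$ is now regularized by one of finitely many listed embeddings. The largest norm of an inverse of their linear parts bounds all their Newton paths. ■

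## 3 Decision problem for weak univalence

### 3.1 Reformulation of sphere recognition as a vector equation

A *homology $d$-sphere* is here a triangulated closed PL $d$-manifold with the integral homology of $S^d$. We use [19] for basic PL topology.

**Lemma 3.1** (Novikov; see [16, Appendix]) *For $d\ge5$, one can compute from a Turing machine $T$ a homology $d$-sphere $\Sigma_T$ that is simply connected if and only if $T$ halts on the blank tape.*

**Lemma 3.2** (from [22, Theorem B]) *No algorithm decides whether a homology 4-sphere is simply connected.*

**Proof.** The cited theorem shows that triviality is undecidable for finite group presentations with equally many generators and relators. We may discard those with nontrivial abelianization. The remaining presentation complexes are acyclic. Embed such a complex in $\mathbb R^5$. The boundary of a regular neighborhood is a homology 4-sphere with the same fundamental group. ■

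Reference [22] is a recent preprint. Only our negative results for $n=5$ depend on it.

Put $Q:=[-1,1]^n$.

**Lemma 3.3** *Let $n\ge5$. From a homology $(n-1)$-sphere Σ, one can compute a rational triangulation of $Q$ and a rational function $\psi:Q\to[-1,1]$, affine on its simplices, such that*

(i) *$\psi(w)=w_n$ on $\partial Q$, and $0$ is not a vertex value;*

(ii) *every level set $\psi^{-1}(t)$, $|t|\le1$, is acyclic, with fundamental group trivial or isomorphic to $\pi_1(\Sigma)$;*

(iii) *$Z:=\psi^{-1}(0)$ has fundamental group isomorphic to $\pi_1(\Sigma)$.*

**Proof.** We first prove existence. Every PL homology sphere of dimension at least 4 bounds a compact contractible PL manifold [8]. Glue two such fillings $V_\pm$ to the ends of $\Sigma\times[-1,1]$. The result is a homotopy $n$-sphere, hence a PL sphere by the PL Poincaré theorem for $n\ge5$.

Let $D$ be a top-dimensional simplex of Σ, and let $\Delta:=\operatorname{cl}(\Sigma\setminus D)$. The closed complement of a PL $n$-ball in a PL $n$-sphere is a PL ball. Applied to $D\times[-1,1]$, this shows that

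$$Y:=V_-\cup(\Delta\times[-1,1])\cup V_+$$

is a PL ball, with boundary $\partial(D\times[-1,1])$.

Give $Y$ the function equal to $\pm1$ on $V_\pm$ and to $t$ on $\Delta\times\{t\}$. A PL identification of $[-1,1]^{n-1}$ with $D$ induces a PL homeomorphism $\partial Q\to\partial Y$ preserving the last coordinate. Extend it to $Q\to Y$ by coning, and pull the function back. The resulting $\psi$ equals $w_n$ on $\partial Q$. Its two extreme level sets are contractible. Its other level sets are copies of $\Delta$, which is acyclic with fundamental group $\pi_1(\Sigma)$.

Triangulate $Q$ so that $\psi$ is affine on simplices. Replace the distinct vertex values by nearby nonzero rationals, preserving their order and fixing $\pm1$. Move each vertex to a nearby rational point of the same open face of $Q$, giving each boundary vertex its new value as last coordinate. A small enough perturbation is still a triangulation. The type of a level set depends only on the position of the level among the vertex values, so (i)–(iii) hold.

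Such data can be found by exhaustive search. Each candidate has finitely many types of level sets, and their homology is computable. Isomorphisms between finitely presented groups can be enumerated by Tietze transformations. Running these checks in parallel over all candidates eventually succeeds. ■

Extend $\psi$ to $\mathbb R^n$ as $\psi\circ\Pi$, so that $\psi(w)=\Pi(w_n)$ outside $\operatorname{int}Q$. Compute an integer Lipschitz constant $\Lambda\ge1$ of $\psi$, and a rational $s\in(0,1)$ such that $[-s,s]$ contains no vertex value. Put

$$\delta:=1/\Lambda,\qquad \alpha:=\delta s/4,\qquad m_\Sigma:=\lceil8/\alpha\rceil,$$

and define

$$H_\Sigma(w):=\bigl(c(w_1)-\alpha,\ \dots,\ c(w_{n-1})-\alpha,\ \ c(w_n)+\delta\psi(w)\bigr). \tag{3.1}$$

This map satisfies (1.2). It is the natural residual $w-P_X(w-F(w))$ of the variational inequality with

$$X=[\alpha-1,\alpha+1]^{n-1}\times\mathbb R,\qquad F(w)=(-\alpha,\dots,-\alpha,\ c(w_n)+\delta\psi(w)).$$

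Its only zero is $(1+\alpha,\dots,1+\alpha,0)$, near which it is affine and nonsingular.

**Proposition 3.1** *The map $H_\Sigma$ is weakly univalent if and only if Σ is simply connected.*

**Proof.** Outside $\operatorname{int}Q$, the last component of (3.1) is $c(w_n)+\delta\Pi(w_n)$, an increasing homeomorphism in $w_n$. The fiber over $(-\alpha,\dots,-\alpha,t)$ with $|t|\le\delta$ is the level set $Q\cap\psi^{-1}(t/\delta)$. Every other fiber is a nonempty, possibly degenerate box.

If Σ is simply connected, all fibers are therefore contractible, and Lemma 1.2 applies. Conversely, if $H_\Sigma$ is weakly univalent, its polyhedral fiber $Z$ is contractible by Lemma 1.1. Then Σ is simply connected by Lemma 3.3(iii). ■

### 3.2 Decidability of Assumption A

**Theorem 3.1** *Fix $n$, and consider rational PL maps $H:\mathbb R^n\to\mathbb R^n$ with $H-\mathrm{id}$ bounded. Weak univalence of such maps is decidable for $n\le4$. It is undecidable for $n\ge6$ and, by [22], for $n=5$.*

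**Proof.** Undecidability follows from Proposition 3.1 and Lemmas 3.1 and 3.2. For $n=1$, weak univalence means that $H$ is nondecreasing. Let $2\le n\le4$.

Cover $\mathbb R^n$ by finitely many closed convex rational polyhedra $P_i$ on which $H$ is affine. By the nerve theorem, the homotopy type of $H^{-1}(q)$ depends only on which of the rational polyhedra $H(\bigcap_{i\in I}P_i)$ contain $q$. We can therefore compute finitely many rational points whose fibers represent all these homotopy types.

For each of these fibers $Y$, construct a regular neighborhood $N$ in $\mathbb R^n$. Accept if every $\partial N$ is a sphere. This is decidable, using the Rubinstein–Thompson algorithm [21] when $n=4$.

If the algorithm accepts, each $N$ is a topological ball by the generalized Schoenflies theorem [1]. All fibers are then contractible, and $H$ is weakly univalent by Lemma 1.2.

Conversely, let $H$ be weakly univalent. Then $Y$ is cellular, so collapsing it to a point gives a space homeomorphic to $\mathbb R^n$ [1]. The deleted neighborhoods of $Y$ thus have two cofinal systems: punctured balls, and collars $\partial N\times(0,t]$. Within each system, the inclusions are homotopy equivalences. Interleaving the systems gives $\partial N\simeq S^{n-1}$. Hence $\partial N$ is a sphere, by Perelman's theorem when $n=4$, and the algorithm accepts. ■

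## 4 Noncomputable length of Newton paths

### 4.1 A finite test for short descent

The lower bound applies to every continuous way of reducing the residual.

**Definition 4.1** *A halving deformation of a set $Z\subset\Omega$ for $\tilde H$ is a continuous map $\Gamma:Z\times[0,1]\to\Omega$ with*

$$\Gamma(w,0)=w,\qquad\|\tilde H(\Gamma(w,t))\|\le\|\tilde H(w)\|,\qquad\|\tilde H(\Gamma(w,1))\|\le\tfrac12\|\tilde H(w)\|.$$

*Its tracks are the curves $\Gamma(w,\cdot)$.*

If $Z\subset W$, then $\Gamma(w,t)=\gamma_w(t/2)$ is an example. We have no control over the modulus of continuity of Γ in $w$. The next lemma avoids the need for one by means of a finite graph of paths. Related counting arguments bound filling area by filling diameter in group theory [4].

**Lemma 4.1** *Let $n\ge5$. There is a terminating test, with input a homology $(n-1)$-sphere Σ and an integer $L\ge0$, that has the following properties.*

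(a) *If it accepts, then Σ is simply connected.*

(b) *It accepts whenever some $\tilde H$ within $1/m_\Sigma$ of $H_\Sigma$ on Ω admits a halving deformation of $Z$ with all tracks of length at most $L$.*

**Proof.** Let $U:=\{w\in\mathbb R^n:|\psi(w)|\le s\}$. The map Π retracts $U$ onto $U\cap Q$. Since $[-s,s]$ contains no vertex value, $U\cap Q$ is a product $Z\times[-s,s]$ with middle level $Z$. Thus $U$ retracts onto $Z$. It also contains the convex set

$$E:=\{w:w_1\ge1,\ |w_n|\le s\}.$$

Choose $\rho$, the reciprocal of an integer, with $16\Lambda\rho\le s$. Put

$$N:=(L+1)/\rho,\qquad V:=\{v\in\rho\mathbb Z^n\cap\Omega:|\psi(v)|\le3s/4\}.$$

A *chain* is a sequence $P=(v_0,\dots,v_N)$ in $V$ whose steps have norm at most $2\rho$ and whose last point has first coordinate at least 1. This last point belongs to $E$. Two chains are *close* if their corresponding points are within $2\rho$.

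Compute finitely many rational closed polygons generating $\pi_1(Z)$. Subdivide each as $z_0,\dots,z_M=z_0$, with steps at most $\rho$. For each polygon, form a finite graph whose vertices are the pairs $(i,P)$ with $0\le i\le M$ and $\|v_0-z_i\|\le2\rho$. Join $(i,P)$ to $(i',P')$ when $|i-i'|\le1$ and the chains are close. The test accepts if, in each of these graphs, there is a chain $P$ for which $(0,P)$ and $(M,P)$ are connected.

To prove (a), take a connecting walk $(i_k,P^k)$, $0\le k\le K$. Arrange the points $v^k_j$ in a rectangular array, add a bottom row $z_{i_k}$, and interpolate bilinearly. The image of each small square lies within $4\rho$ of a point of $V$. Since $3s/4+4\Lambda\rho\le s$, the whole image lies in $U$.

The first and last columns coincide. The bottom row is the given polygon with pauses and backtracking, and the top row lies in $E$. The polygon is therefore null-homotopic in $U$, and hence in $Z$. This holds for every generator, so $\pi_1(\Sigma)\cong\pi_1(Z)$ is trivial.

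To prove (b), put $\varepsilon=1/m_\Sigma\le\alpha/8$. On $Z$ we have $\|H_\Sigma\|=\alpha$. The last component of (3.1) has absolute value at least $\delta|\psi|$ everywhere. Along the tracks, therefore,

$$\delta|\psi|\le\|H_\Sigma\|\le\alpha+2\varepsilon\le\delta s/2 .$$

At their endpoints, $\|H_\Sigma\|\le(\alpha+\varepsilon)/2+\varepsilon<\alpha$, which forces $w_1>1$.

By uniform continuity, there is a partition of $[0,1]$ on whose intervals every track has diameter at most $\rho$. Replace each track by its inscribed polygon. Let $\ell_w(t)$ be the length of that polygon up to time $t$. It is jointly continuous and at most $L$. Reparametrize by

$$\tau=\frac{t+\ell_w(t)}{1+\ell_w(1)}.$$

We obtain a continuous deformation $\Gamma'$ in Ω with the same endpoints. Its tracks are $(L+1)$-Lipschitz and satisfy $|\psi|\le s/2+\Lambda\rho$.

Round the points $\Gamma'(w,j/N)$ to nearest points of $\rho\mathbb Z^n$, using a fixed rule for ties. The error is at most $\rho/2$, so the result is a chain $P(w)$. By uniform continuity, sufficiently near points $w$ give close chains.

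Sample a generating polygon finely, including all its vertices. Assign to each sample $w$ the pair $(i,P(w))$, where $z_i$ is the last vertex reached. These pairs form a walk from $(0,P(z_0))$ to $(M,P(z_0))$. Hence the test accepts. ■

### 4.2 Main theorem

**Theorem 4.1** *Let $n\ge6$, and let $f:\mathbb N\to\mathbb N$ be computable. For every sufficiently large $m$, there are a rational PL map $H\in\mathcal H_n$ and a compact polyhedron $Z\subset Q$, with $\|H\|\le1/4$ on $Z$, such that*

(i) *$H$ is the natural residual of a box-constrained variational inequality, has exactly one zero, and is affine and nonsingular near that zero;*

(ii) *for every $(1/m)$-regularization of $H$, every halving deformation of $Z$ has a track longer than $f(m)$.*

*By [22], the same holds for $n=5$ and infinitely many $m$.*

**Proof.** Call $m$ *easy* if, for every simply connected Σ with $m_\Sigma\le m$, some $(1/m)$-regularization of $H_\Sigma$ has a halving deformation of $Z$ with all tracks of length at most $f(m)$. If $m$ is not easy, one of the maps (3.1) has all the asserted properties.

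Suppose that $n=5$ and that every $m\ge m_0$ is easy. Given Σ, run the test with $L=f(\max\{m_0,m_\Sigma\})$. By Lemma 4.1, it accepts exactly when Σ is simply connected. This contradicts Lemma 3.2.

Now let $n\ge6$, and take $\Sigma_T$ from Lemma 3.1. Choose a strictly increasing computable function $r$ with $r(j)\ge m_{\Sigma_T}$ for all two-symbol machines $T$ with $j$ states. Let $G(j)$ be the longest running time among those $j$-state machines for which the test accepts $(\Sigma_T,f(m))$ for some $m$ with

$$r(j)\le m<r(j+1). \tag{4.1}$$

Put $G(j)=0$ if there are none. All these machines halt by Lemma 4.1(a), so $G$ is computable.

If the interval (4.1) contains an easy integer, Lemma 4.1(b) shows that $G(j)$ is the longest running time of any halting $j$-state machine. By Radó's theorem [18], that running time eventually exceeds every computable function. Hence only finitely many integers are easy. ■

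**Corollary 4.1** *For $n\ge5$, the number $L_n(\varepsilon)$ is finite for every $\varepsilon\in(0,1]$. For $n\ge6$, the sequence $L_n(1/m)$ eventually exceeds every computable function. For $n=5$, by [22], it has no computable upper bound.*

**Proof.** For the lower bounds, apply Theorem 4.1 with $f+1$ to $\Gamma(w,t)=\gamma_w(t/2)$. Here $Z\subset W$ as soon as $m\ge2$.

For finiteness, Lemmas 1.1 and 1.2 approximate each $H\in\mathcal H_n$ by homeomorphisms. For $n\ge5$, every homeomorphism of $S^n$ is isotopic to the identity or a reflection [9], and hence is a uniform limit of diffeomorphisms [14]. Thus $H$ is a locally uniform limit of diffeomorphisms of $\mathbb R^n$. By the Arzelà–Ascoli theorem, finitely many diffeomorphisms supply ε-regularizations for all of $\mathcal H_n$. Their inverse Jacobians are bounded on Ω, and this bounds their Newton paths. ■

**Corollary 4.2** *Let $m\ge2$, $H$ and $Z$ be as in Theorem 4.1, and let $\tilde H$ be any $(1/m)$-regularization of $H$.*

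(a) *If $\tilde H$ has a continuous nonsingular Jacobian $\tilde H'$, then $\max_\Omega\|\tilde H'(w)^{-1}\|>f(m)$.*

(b) *Let $S:\Omega\to\Omega$ be continuous, and suppose that $\|\tilde H\|\le\|\tilde H(w)\|$ on each segment $[w,S(w)]$. From some starting point in $Z$, iterating $S$ needs more than $f(m)/8$ steps to halve the residual.*

**Proof.** For (a), use $\gamma_w'(t)=-\tilde H'(\gamma_w(t))^{-1}\tilde H(w)$ and $\|\tilde H(w)\|<1$. For (b), suppose that $k$ steps suffice on all of $Z$. Joining successive iterates gives a halving deformation whose tracks have length at most $8k$. ■

**Remark** These lower bounds concern conditioning and continuous descent. They do not give iteration counts for discontinuous step rules such as Armijo backtracking, and the zero of (3.1) can be read off from its formula. They show that the polynomial estimate of Proposition 2.1 has no computable counterpart under weak univalence alone. We have not determined whether $L_4(1/m)$ has a computable upper bound.

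## References

[1] Brown, M.: A proof of the generalized Schoenflies theorem. Bull. Amer. Math. Soc. **66**, 74–76 (1960)

[2] Daneri, S., Pratelli, A.: Smooth approximation of bi-Lipschitz orientation-preserving homeomorphisms. Ann. Inst. H. Poincaré C **31**, 567–589 (2014)

[3] Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

[4] Gersten, S.M.: The double exponential theorem for isodiametric and isoperimetric functions. Internat. J. Algebra Comput. **1**, 321–327 (1991)

[5] Gowda, M.S., Sznajder, R.: Weak univalence and connectedness of inverse images of continuous functions. Math. Oper. Res. **24**, 255–261 (1999)

[6] Hayashi, S.: Global convergence of sequential injective algorithm for weakly univalent vector equation: application to regularized smoothing Newton algorithm. Preprint

[7] Hempel, J.: Residual finiteness for 3-manifolds. Ann. of Math. Stud. **111**, 379–396 (1987)

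[8] Kervaire, M.: Smooth homology spheres and their fundamental groups. Trans. Amer. Math. Soc. **144**, 67–72 (1969)

[9] Kirby, R.C.: Stable homeomorphisms and the annulus conjecture. Ann. of Math. **89**, 575–582 (1969)

[10] Kovalev, L.V.: Optimal extension of Lipschitz embeddings in the plane. Bull. London Math. Soc. **51**, 622–632 (2019)

[11] Lacher, R.C.: Cell-like mappings and their generalizations. Bull. Amer. Math. Soc. **83**, 495–552 (1977)

[12] Matoušek, J., Tancer, M., Wagner, U.: Hardness of embedding simplicial complexes in $\mathbb R^d$. J. Eur. Math. Soc. **13**, 259–295 (2011)

[13] Moise, E.E.: Geometric Topology in Dimensions 2 and 3. Springer, New York (1977)

[14] Müller, S.: Uniform approximation of homeomorphisms by diffeomorphisms. Topology Appl. **178**, 315–319 (2014)

[15] Nabutovsky, A.: Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres. Comm. Pure Appl. Math. **48**, 381–428 (1995)

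[16] Nabutovsky, A.: Einstein structures: existence versus uniqueness. Geom. Funct. Anal. **5**, 76–91 (1995)

[17] Quinn, F.: Ends of maps III: dimensions 4 and 5. J. Differential Geom. **17**, 503–521 (1982)

[18] Radó, T.: On non-computable functions. Bell System Tech. J. **41**, 877–884 (1962)

[19] Rourke, C.P., Sanderson, B.J.: Introduction to Piecewise-Linear Topology. Springer, Berlin (1972)

[20] Siebenmann, L.C.: Approximating cellular maps by homeomorphisms. Topology **11**, 271–294 (1972)

[21] Thompson, A.: Thin position and the recognition problem for $S^3$. Math. Res. Lett. **1**, 613–630 (1994)

[22] Undecidability in two-relator presentations and four-manifolds. Preprint, arXiv:2612.23192 (2026)
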